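# Distributed k-Means via Sparse Random Sites: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhaskara and Wijewardena (2018) showed that a polylogarithmic bi-criteria approximation to Euclidean $k$-means can be found in $\lceil \log_s n\rceil+2$ rounds of MapReduce, even when the memory $s$ of a machine is far below $k$. Their algorithm needs only an estimate of the optimum up to a polynomial factor. We give a short, self-contained proof of this theorem. We scatter a sparse random set of labelled sites in space, let each point copy the label of a nearby site, and discard the points that have none. The analysis is one union bound and one geometric series, and its only geometric estimate is $(1+j/d)^d\le e^j$. The guarantee also improves, from $O((\log n\log\log n)^2)$ times the optimum with $O(k\log n\log k)$ centers to $O(\log^2 n)$ times the optimum with $O(k\log n)$ centers.

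## 1. Introduction

In $k$-means clustering, we look for $k$ centers that minimize the total squared distance from $n$ given points to their nearest centers. When the points are spread over many machines, the classical approach is to summarize the data locally and merge the summaries (Ene et al., 2011; Balcan et al., 2013). A useful summary has at least $k$ points, so this approach needs machines that can hold $k$ points.

Bhaskara & Wijewardena (2018) removed this requirement. At each of $O(\log n)$ distance scales, they hash the points into $O(k)$ bins and sample from every bin. Their hash concatenates copies of the locality sensitive hash (LSH) of (Andoni & Indyk, 2006), and then sends each resulting tuple to a random bin. The analysis shows that a cluster tends to stay together, that distant points are separated, and that a cluster produces $O(1)$ tuples in expectation. A fourth lemma analyzes the sampling.

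Later work obtains better approximations with more machinery. Czumaj et al. (2024) get a constant factor with $(1+\epsilon)k$ centers, by way of consistent hashing, geometric aggregation and facility location. Bhore et al. (2026) extend this to doubling metrics. Constant factors with exactly $k$ centers are due to (Cohen-Addad et al., 2026) and, in $O(\log_s n)$ rounds, to (Czumaj et al., 2026). These Euclidean constant-factor results use total memory about $n^{1+\epsilon}$, and their round bounds carry unspecified multiplicative constants. As far as we know, the original argument is the only earlier proof of the bound $\lceil\log_s n\rceil+2$.

**Motivation for our work.** Both LSH and consistent hashing partition all of space. The real work is to show that a small ball meets few parts, although every part has bounded diameter. Yet one run of the algorithm only has to find a given cluster with constant probability. So we ask:

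*does the proof become easier if the hash may discard most of the points?*

It does. We use random balls so sparse that a typical cluster meets none of them. With constant probability, a given cluster lies mostly inside one ball, and what remains is a union bound.

### 1.1. Our results

Our main lemma concerns the following procedure. Scatter Poisson sites in $\mathbb R^d$, with uniformly random labels in $[k]$. Give each data point the label of its nearest site, provided that site is within distance $(d+1)r$. Output a random point of each label.

**Informal theorem 1** (See Lemma 2)**.** *Let $C$ be an optimal cluster whose adjusted radius is at most $r$. With probability at least $1/70$, some output point is within $(2d+1)r$ of the centroid of $C$.*

A constant number of runs at each scale then gives an $(O(\log^2 n),O(\log n))$ bi-criteria approximation (Theorem 1). Every output point is the minimum of a list of locally computed keys, so aggregation trees give a distributed implementation (Theorem 2).

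This proves Theorem 3 of (Bhaskara & Wijewardena, 2018), which includes the approximation guarantee of their Theorem 2. The rounds, memory, number of machines and success probability are as stated there, and both approximation parameters are smaller.

### 1.2. Discussion, extensions and limitations

**What is borrowed.** The outer algorithm (try all scales, hash to bins, sample from each bin) is due to Bhaskara and Wijewardena. So is the idea of enlarging the radius of clusters with few points. Hashing by random balls and comparing concentric volumes go back to (Charikar et al., 1998; Andoni & Indyk, 2006). Tests that reject most points appear in locality sensitive filtering (Becker et al., 2016). Sampling a geometric bucket and then a point in it is also used in (Czumaj et al., 2022), and sampling by smallest random priority is the min-wise method of (Broder, 1997).

**What is removed.** We change the hash, and do not re-analyze the original one. None of the three LSH lemmas needs a counterpart, and no consistent hash is imported in their place. There are no Gaussian projections inside the hash, no $\chi^2$ tail bounds, no covering of space by shifted grids, and no concatenation. The only tail bound in Sections 3 and 4, which contain the whole proof, is Markov's inequality.

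**Local running time.** Our hash takes time $2^{O(d)}=\mathrm{poly}(n)$ per point. This suffices for the theorem, but the original hash takes only $n^{o(1)}$. Section 5, which is not needed for the theorem, recovers expected time $n^{o(1)}$ while staying within the original approximation guarantee.

## 2. Notation and Preliminaries

The input is a list $U=(u_1,\dots,u_n)$ of points in $\mathbb R^d$ and an integer $k\le n$. We write $B(x,R)$ for the closed ball of radius $R$ about $x$. A cluster $C$ has centroid $\mu_C$, and $\mathrm{cost}(C)=\sum_{u\in C}\|u-\mu_C\|^2$. Expanding the square gives, for every $v$,

$$\sum_{u\in C}\|u-v\|^2=\mathrm{cost}(C)+|C|\,\|v-\mu_C\|^2. \tag{1}$$

Fix an optimal $k$-clustering, with centroids $\mu_1,\dots,\mu_k$ and total cost $\mathrm{OPT}$. A set $S$ is an $(\alpha,\beta)$ bi-criteria approximation if $|S|\le\beta k$ and $\sum_{u\in U}\min_{v\in S}\|u-v\|^2\le\alpha\,\mathrm{OPT}$. As in the original theorem, we are given $D>0$ and $f=\mathrm{poly}(n)$ with $D/f\le \mathrm{OPT}\le D$.

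**Note on the dimension.** We keep the standing assumption $d=O(\log n)$ of (Bhaskara & Wijewardena, 2018). Their reduction to this case by the Johnson–Lindenstrauss transform applies here too, since our centers are input points.

**MapReduce model.** In each round, a machine stores, receives and sends at most $s$ records. A record has $O(\log n)$ words, enough for a point and some bookkeeping. The points start out, with their indices, on arbitrary machines, and the output may be spread over several machines. We assume $s=\omega(\log n)$ and, without loss of generality, $s\le n$.

**Randomness.** As in the original algorithm, we compute with real numbers, and all machines can evaluate a common random function. (There, such a function maps tuples to bins.)

## 3. Hashing to Sparse Sites

A *Poisson process* with intensity measure $\nu$ is a random collection of *sites* with two properties. The number of sites in a bounded region $A$ is Poisson with mean $\nu(A)$, and the sites in disjoint regions are independent.

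Fix a scale $r>0$ and put $\lambda=1/26$. Let $\nu$ be the multiple of volume that gives mass $\lambda$ to a ball of radius $dr$. Then, for every $x$ and every $j\ge0$,

$$\nu\big(B(x,(d+j)r)\big)=\lambda(1+j/d)^d\le e^j\lambda. \tag{2}$$

**The hash at scale $r$.** Draw a Poisson process with intensity $\nu$, and give each site an independent uniform label in $[k]$. If some site is within distance $w:=(d+1)r$ of a point $u$, put $u$ in the bin named by the label of the nearest site. Otherwise discard $u$. Ties are broken by a fixed rule.

The sites never have to be stored.

**Lemma 1.** *A point can be hashed in expected time $16^d\,\mathrm{poly}(d)$, using $O(d)$ words.*

*Proof.* Tile space by cubes of side $w/\sqrt d$. The common random function, applied to the index of a cube, specifies a Poisson number of uniform labelled sites in that cube. The mean number is at most $e\lambda$ by (2), because a cube has diameter $w$.

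Every $y\in B(u,w)$ satisfies $\|y-u\|_1\le w\sqrt d$. So the index of the cube of $y$ differs from that of $u$ by an integer vector of $\ell_1$ norm at most $d+d$, where the second $d$ accounts for rounding. There are at most $2^d\binom{3d}{d}\le16^d$ such vectors. Scan them in lexicographic order, remembering only the nearest site seen so far. □

## 4. Approximation Algorithm

We first prove the approximation guarantee, and then distribute the computation.

### 4.1. Main algorithm

Let $r_j^2=2^jD/(fkn)$ for $j\ge 0$, and let $\kappa=\lceil\log_2(200fkn)\rceil$. Thus $r_0^2\le \mathrm{OPT}/(kn)$ and $r_\kappa^2\ge200\,\mathrm{OPT}$.

> **Algorithm 1** Sample-From-Sites
>
> **Input:** the points $U$, and $k,D,f$. **Output:** a set $S\subseteq U$.
>
> For each $j=0,\dots,\kappa$, make 100 independent *runs* of the following steps.
>
> 1. Hash $U$ into $k$ bins at scale $r_j$.
> 2. Give each point an independent uniform *priority* in $[0,1]$.
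> 3. From each non-empty bin, add the point of smallest priority to $S$.

There are $T=100(\kappa+1)=O(\log n)$ runs in all, so $|S|\le kT$.

**Definition 1** (Adjusted radius)**.** *For an optimal cluster $C$, define $\rho_C>0$ by*

$$|C|\,\rho_C^2=2\,\mathrm{cost}(C)+\mathrm{OPT}/k.$$

Note that $\rho_C\ge r_0$ and $\sum_C|C|\rho_C^2\le3\,\mathrm{OPT}$.

**Lemma 2.** *Let $C$ be an optimal cluster. With probability at least $1/70$, a run at a scale $r\ge\rho_C$ outputs a point within distance $(2d+1)r$ of $\mu_C$.*

*Proof.* Call $C\cap B(\mu_C,r)$ the *core*. Call a point of $U$ an *outlier* if it lies in none of the balls $B(\mu_i,r)$. At most $\mathrm{cost}(C)/r^2\le|C|/2$ points of $C$ are outside the core, and there are at most $\mathrm{OPT}/r^2\le k|C|$ outliers.

Let $B_0=B(\mu_C,dr)$ and $B_2=B(\mu_C,(d+2)r)$. With probability $\nu(B_0)e^{-\nu(B_2)}$, the ball $B_2$ contains exactly one site $z$, and $z$ lies in $B_0$. Condition on this event, on $z$, and on its label $c$. Each core point is within distance $w$ of $z$ and of no other site, so the whole core is in bin $c$.

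Call the other sites with label $c$ *rivals*. The conditioning affects neither the sites outside $B_2$ nor the priorities. Hence any fixed region $A$ contains a rival with probability at most $\nu(A)/k$.

Let $v$ be the point output from bin $c$. If $v$ took its label from $z$, then $\|v-\mu_C\|\le w+dr=(2d+1)r$, as required. Otherwise there is a rival in $B(v,w)$. If $v$ is not an outlier, then (a) below occurs, and if it is, then (b) occurs.

- **(a)** Some ball $B(\mu_i,(d+2)r)$ contains a rival.
- **(b)** Some outlier $u$ has a rival in $B(u,w)$ and has smaller priority than every core point.

A fixed outlier beats every core point with probability $1/(|\text{core}|+1)\le2/|C|$, independently of the sites. So (a) or (b) occurs with probability at most

$$\Phi:=\frac1k\sum_{i=1}^k\nu\big(B(\mu_i,(d+2)r)\big)+\frac{2}{k|C|}\sum_{\text{outliers }u}\nu\big(B(u,w)\big).$$

The run therefore succeeds with probability at least

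$$\nu(B_0)\,e^{-\nu(B_2)}\,(1-\Phi). \tag{3}$$

By (2), we have $\Phi\le(e^2+2e)\lambda<1/2$ and $\nu(B_0)e^{-\nu(B_2)}\ge\lambda e^{-e^2\lambda}>1/35$. □

A cluster that is missed at its own scale gets another chance at the next one, at twice the price. This is why we need no union bound over the clusters.

**Theorem 1.** *With probability at least $0.94$, Algorithm 1 gives a $\big(1+200(2d+1)^2,\;T\big)$ bi-criteria approximation. For $d=O(\log n)$, this is $(O(\log^2n),O(\log n))$.*

*Proof.* For the analysis, continue the runs through all scales $j\ge0$. Let $R_C$ be the smallest $r_j\ge\rho_C$ at which some run outputs a point within $(2d+1)r_j$ of $\mu_C$.

The first scale $r_j\ge\rho_C$ has $r_j^2\le2\rho_C^2$. By Lemma 2, this scale and each later one fail independently, each with probability at most $(69/70)^{100}<1/4$. So $R_C$ is almost surely finite, and

$$\mathbb E[R_C^2]\le\sum_{i\ge0}4^{-i}\cdot2^{i+1}\rho_C^2=4\rho_C^2 .$$

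Thus $\mathbb E\big[\sum_C|C|R_C^2\big]\le12\,\mathrm{OPT}$. By Markov's inequality, $\sum_C|C|R_C^2\le200\,\mathrm{OPT}$ with probability at least $0.94$.

In that case every $R_C$ is at most $r_\kappa$, so the actual output $S$ contains a point within $(2d+1)R_C$ of each $\mu_C$. Assign all of $C$ to that point. By (1), the total cost is at most

$$\mathrm{OPT}+(2d+1)^2\sum_C|C|R_C^2\le\big(1+200(2d+1)^2\big)\,\mathrm{OPT}.\qquad\square$$

### 4.2. Distributed implementation

**Theorem 2.** *For every $s=\omega(\log n)$, there is a polynomial time MapReduce algorithm that finds an $(O(\log^2n),O(\log n))$ bi-criteria approximation to $k$-means with probability at least $9/10$. It uses at most $\lceil\log_sn\rceil+2$ rounds and $\widetilde O\big(\frac{n}{\min\{k,s\}}\cdot\frac ks\big)$ machines of memory $s$.*

*Proof.* Algorithm 1 computes $kT$ minima, one for each pair (run, bin). Put

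$$b=\lfloor s/(T+1)\rfloor\ge1,\qquad M=\lceil n/b\rceil,\qquad q=\min\{s,M\}.$$

Then $2\le M\le n$ and $M=O(nT/s)$.

In round 1, send $u_i$ to *leaf* machine number $\lceil i/b\rceil$. In round 2, each leaf computes the bins and priorities of its points in all runs. A point enters at most one bin per run, so a leaf holds at most $b(T+1)\le s$ records.

For each pair (run, bin), fix a tree with fan-in $q$ over the $M$ leaves. It has at most $\lceil\log_sn\rceil$ levels above the leaves, each with at most $\lceil M/q\rceil\le2M/q$ nodes. At the end of round 2, each leaf sends its record of smallest priority for that pair, if it has one, to its parent in that tree. Each later round handles one level, whose nodes keep the best record they received and pass it up. After at most $\lceil\log_sn\rceil+2$ rounds in all, the roots hold $S$.

A node receives at most $q$ records, so one machine can serve $\lfloor s/q\rfloor\ge s/(2q)$ nodes. One level of all $kT$ trees therefore needs at most $4kTM/s+1$ machines. Including the leaves, the total is

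$$\widetilde O\Big(\frac ns+\frac{nk}{s^2}\Big)=\widetilde O\Big(\frac{n}{\min\{k,s\}}\cdot\frac ks\Big).$$

By Lemma 1, the expected total work is at most a polynomial $P(n)$. Stopping any machine that exceeds $100P(n)$ steps adds at most $0.01$ to the failure probability in Theorem 1. □

## 5. Faster Hashing

The proof of the main theorem is complete. We now show that the hashing time can be reduced by restricting the sites to a random product set. Product structures serve the same purpose in (Becker et al., 2016; Bhaskara & Wijewardena, 2018).

**Theorem 3.** *Theorem 2 also holds with expected hashing time $n^{o(1)}$ per point, for an $(O(\log^2n\log\log n),O(\log n))$ bi-criteria approximation.*

*Proof.* Let $\ell=\lceil\log\log n\rceil$ and $a=50\ell$. Pad with zero coordinates so that $d=t\ell$, and split the coordinates into $\ell$ blocks of size $t$. Let $\|x\|_*$ be the largest Euclidean norm of a block of $x$, so that $\|x\|_*\le\|x\|\le\sqrt\ell\,\|x\|_*$. The hash now uses this norm, whose balls are products of Euclidean balls.

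In each run, draw independent Poisson processes $Z_1,\dots,Z_\ell$ of uniform intensity in $\mathbb R^t$, each with mean $a$ points in a ball of radius $dr$. Let $\nu$ put mass $\lambda/a^\ell$ on every point of $Z=Z_1\times\dots\times Z_\ell$. Given $Z$, draw the labelled sites with intensity $\nu$, allowing several at one location.

*Success probability.* The derivation of (3) used only the triangle inequality, the two properties of a Poisson process, and the bounds on the core and the outliers. Those bounds still hold because $\|\cdot\|_*\le\|\cdot\|$. So (3) is valid given $Z$, with all balls and distances in the new norm.

By independence of the blocks, (2) holds in expectation over $Z$. Hence $\mathbb E[\Phi]<1/2$ and $\mathbb E[\nu(B_2)]<0.3$, and Markov's inequality gives

$$\Pr[\Phi>3/4]\le2/3,\qquad\Pr[\nu(B_2)>3]\le1/10.$$

Also $\nu(B_0)=\lambda\prod_i(N_i/a)$, where the $N_i$ are independent Poisson variables of mean $a$. This has mean $\lambda$ and variance $\lambda^2\big((1+1/a)^\ell-1\big)\le\lambda^2/40$. By Chebyshev's inequality, $\Pr[\nu(B_0)<\lambda/2]\le1/10$.

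With probability at least $2/15$, none of these three events occurs, and then (3) is at least $\lambda e^{-3}/8$. Thus Lemma 2 holds with a smaller constant probability and with Euclidean distance $\sqrt\ell\,(2d+1)r$. The proofs of Theorems 1 and 2 now apply with a larger constant number of runs per scale, and give the factor $O(\ell d^2)$.

*Running time.* The scan of Lemma 1, in dimension $t$, lists the points of $Z_i$ within distance $w$ of the $i$th block of $u$ in expected time $16^t\,\mathrm{poly}(d)$. The expected length of this list is at most $ea$. Nesting the $\ell$ scans enumerates $Z\cap B(u,w)$ using $O(d)$ words, and the common random function supplies the sites at each of these locations. As the blocks are independent, the expected time is $16^t(ea)^\ell\,\mathrm{poly}(d)=n^{o(1)}$. □
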